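# Dynamic Causal Discovery with Rare Events under Confounding: Local Time Decides When a Conditional Independence Test Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state variable can predict a rare event without causing it. Causal discovery must therefore test whether the event's hazard depends on that variable once a confounder is taken into account. For static data with a continuous confounder, Shah and Peters proved that no valid test has power above its level. We show that this obstruction can disappear for continuously recorded trajectories with a time-invariant null hazard, and we determine when it does. We construct one test that is valid at all sample sizes, for arbitrary dynamics and an arbitrary measurable effect of the confounder. If the confounder has a local time, the test is consistent against every alternative, and its p-value decays with the best exponent available even when the dynamics are known. More generally, under a mild non-retracing condition, we find the exact optimal exponent and prove that all valid tests are powerless when it vanishes. One can therefore adjust for one diffusive confounder, but not for two. A finite-sample bound shows that the number of events needed to detect a given hazard ratio does not grow as the event becomes rarer.

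## I. INTRODUCTION

Crashes, outages and equipment failures are rare, but the systems in which they occur are often monitored without interruption. Chiu, Kulkarni and Sastry [1] observed that if the mechanism producing the event is time-invariant, occurrences at different times can be pooled. This gave them a nonparametric test of whether the event depends on the state at all. An intervention, however, acts on particular variables, so one must also separate a cause from a variable that merely moves with it.

**Main Question (Q):** With no model for the dynamics or the hazard, can we test whether a rare event depends on one part of the state, given another part?

**Running Example:** Let $X_t$ be the traffic flow on a bridge and $Z_t$ the visibility. Fog changes both the flow and the accident rate, so flow and accidents will be associated even if flow is harmless. Before imposing a toll, an operator wants to reject the hypothesis that the accident rate is some unknown function of visibility alone.

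Existing theory suggests that the answer to **Q** is no. With static data and a continuous confounder, every valid conditional independence test is powerless [2]. The reason is that no two observations share a value of the confounder, so a sufficiently irregular function of it explains any dataset.

Trajectories can behave differently. A continuous scalar path passes through every intermediate level, so different days visit exactly the same visibility levels. Time-invariance makes those visits comparable. We turn this observation into a test that keeps an account of exposure at each level of the confounder, and prove the following.

- The test is valid with no regularity assumptions (Theorem 1).
- Its evidence grows at an explicit rate $I(Q)$ under a system $Q$. Under a non-retracing condition, no valid test has a better rate, and none has power above its level when $I(Q)=0$ (Theorem 2).
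- For rare events, it detects a given hazard ratio with the optimal sample size up to a universal constant (Theorem 3).

Section V locates the boundary between the testable and untestable cases for common classes of dynamics.

## II. RELATED WORK

### A. Conditional Independence for Static Data

The impossibility theorem of [2] has recently been strengthened. No test is consistent against all alternatives even if only pointwise asymptotic level is required [3]; see [4] for finite-precision tests. Positive results assume a discrete confounder, a known conditional law [5], smoothness [6] or monotonicity [7]. Our null hypothesis has none of these restrictions. Our impossibility proof adapts the device of resampling from a large random population, used in [6] and [8].

### B. Causal Discovery for Time Series and Events

The test in [1] does not adjust for other state variables. Nonparametric tests for covariate effects on an intensity go back at least to [9]. The closest work is the conditional local independence test of Christgau, Petersen and Hansen [10]. Its level is asymptotic and requires two nuisance regressions to converge fast enough, as does the Granger causality test of Shi and Shah [11]. Corollary 2 shows that the hypothesis of [10] cannot be tested without some such assumption. To our knowledge, it was not known that time-invariance can remove the need for one. Our exponent $I(Q)$ is a relative of continuous-time transfer entropy [12].

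### C. Local Times and Testing by Betting

Local times are surveyed in [13]. That a continuous record can yield parametric rates in density estimation is due to Castellana and Leadbetter [14]. Anytime-valid tests for event data [15], [16] compare groups that are at risk at the same moment, whereas we compare different moments at the same level of a continuous process. We also use Lindley's recursion [17], Kingman's bound on the mean waiting time [18], and the Bahadur–Raghavachari argument [19].

## III. PRELIMINARIES

Fix a horizon $\tau<\infty$. The state is $Y_t=(X_t,Z_t)\in\mathbb R^n$, with confounder $Z_t\in\mathbb R^d$. Its paths on $[0,\tau]$ are left-continuous with right limits. The *history* at time $t$ is $h_t=(t,Y_{\cdot\wedge t})$. Histories carry the coordinate σ-field, which is countably generated. A process is *predictable* if it is a measurable function of $h_t$.

A *system* $Q=(P,\lambda)$ consists of a path law $P$ and a predictable hazard $\lambda\ge0$ such that $\Lambda_t=\int_0^t\lambda_s\,ds$ is a.s. finite on $[0,\tau]$. The law $P$ is arbitrary and describes the evolution while no event has occurred. The first event time $T$ satisfies $\mathbb P(T>t\mid Y)=e^{-\Lambda_t}$.

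Put $\bar T=T\wedge\tau$ and $A=\mathbf 1\{T\le\tau\}$. We observe $N$ independent *records* $(A,h_{\bar T})$.

**Definition 1.** The null hypothesis is
$$H_0:\quad \lambda_t=f(Z_t)\ \text{ for some Borel } f:\mathbb R^d\to[0,\infty),$$
with equality $dt\otimes P$-almost everywhere. A $[0,1]$-valued test $\psi$ has *level* $\alpha$ if $\mathbb E_Q\psi\le\alpha$ for every system in $H_0$. A p-value $p_N$ is *valid* if $\mathbf 1\{p_N\le\alpha\}$ has level $\alpha$ for every $\alpha$.

Under an alternative, the hazard may depend on the whole history. As usual, reading a rejection causally requires that no relevant variable is unobserved.

For a process $u$, define the weighted occupation measure
$$\mu_t[u](C)=\int_0^t u_s\mathbf 1\{Z_s\in C\}\,ds .$$
Write $\mu_t=\mu_t[1]$ and $\nu=\mathbb E\mu_\tau$. We say that $Z$ *has a local time* if $\mu_\tau\ll m$ a.s. for some nonrandom σ-finite measure $m$.

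**Definition 2.** For each path, let $\Sigma$ be a $\nu$-null Borel set carrying the part of $\mu_\tau$ that is singular to $\nu$. Time $t$ is *private* if $Z_t\in\Sigma$, and *shared* otherwise. Let $S_t$ be the indicator that $t$ is shared. It is determined up to a null set of times.

At private times the path occupies levels at which an independent path spends no time. Our negative results require that the path does not retrace these levels itself.

**Condition (NR).** For each $s\in(0,\tau)$, the measures $\mu_s[1-S]$ and $\mu_\tau[1-S]-\mu_s[1-S]$ are a.s. mutually singular.

Define the *exposure measure* on histories by $\xi(F)=\mathbb E\int_0^{\bar T}\mathbf 1\{h_t\in F\}\,dt$. Let $\bar\lambda(z)$ be the density of the $Z$-marginal of $S\lambda\,\xi$ with respect to the $Z$-marginal of $S\,\xi$. Thus $\bar\lambda(z)$ is the average hazard over shared exposure at level $z$. Set
$$b_1=S\lambda\,\xi,\qquad b_2=S\bar\lambda(Z)\,\xi .$$
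These measures have the same mass, which is at most one. Their Kullback–Leibler divergence is
$$I(Q)=\mathbb E\int_0^{\bar T}S_t\,\lambda_t\log\frac{\lambda_t}{\bar\lambda(Z_t)}\,dt\ \in[0,\infty].$$
When $Z_t=t$, the $X$-marginals of $b_1$ and $b_2$ are continuous-time versions of the two distributions compared in [1].

**Proposition 1.**

1. $S$ has a predictable version.
2. Any σ-finite $m$ with $\nu\ll m$ may replace $\nu$ in Definition 2. In particular, $S=1$ almost everywhere if and only if $Z$ has a local time.
3. (NR) holds in each of these cases:
   - $Z$ has a local time;
   - $t$ is a coordinate of $Z_t$;
   - for all $s<t$, the law of $Z_t$ given $(Z_u)_{u\le s}$ has a density with respect to one fixed σ-finite measure.
4. $I(Q)=0$ if and only if there is a Borel $f$ with $\lambda_t=f(Z_t)$ at almost every shared time, a.s. Hence, if $Z$ has a local time, $H_0$ is equivalent to $I(Q)=0$.

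*Proof.* See Appendix A. ∎

**Running Example:** If visibility has a local time, $b_1$ describes the conditions just before accidents. The measure $b_2$ describes what those conditions would be if, at each visibility level, accidents were spread evenly over the time at risk.

## IV. METHODS

### A. Main Algorithm

Minima, maxima and positive parts of measures are computed on densities with respect to any common dominating measure, and $\|\cdot\|$ is the total variation norm. For a function $a$ of time, let
$$\partial a_t=\liminf_{k\to\infty}k\,(a_t-a_{(t-1/k)_+}).$$

A *strategy* is a predictable process $r$ with values in a compact subset of $(0,\infty)$. It proposes to multiply a wealth $W$ by $r_t$ if the event occurs at time $t$. Time spent with $r_t<1$ earns credit at level $Z_t$. A proposal $r_t>1$ is honored only as far as credit is available at that same level.

> **Algorithm 1: Testing with an Exposure Account**
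>
> **Input:** a strategy $r$. Start from the zero measure $B_0=0$ and from $W_0=1$.
>
> For each record $i=1,2,\dots$:
>
> 1. *Grant:* for $t\le\bar T$, let $a_t=\|\mu_t[(r-1)_+]\wedge B_{i-1}\|$ and $g_t=\min\{\partial a_t,(r_t-1)_+\}$.
> 2. *Bet:* let $\tilde r_t=\min(r_t,1)+g_t$. Set $W_i=W_{i-1}\tilde r_T$ if $A=1$, and $W_i=W_{i-1}$ otherwise.
> 3. *Settle:* with request $R_i=\mu_{\bar T}[(r-1)_+]$ and deposit $D_i=\mu_{\bar T}[(1-r)_+]$, set $B_i=(B_{i-1}-R_i)_++D_i$.
>
> **Output:** reject $H_0$ as soon as $W_i\ge1/\alpha$.

To remove the choice of strategy, fix a countable algebra generating the σ-field of histories. List its simple functions with positive rational values as $r^{(1)},r^{(2)},\dots$, run Algorithm 1 for each, and define the *universal wealth*
$$\overline W_N=\sum_{k\ge1}2^{-k}W_N^{(k)}.$$
This uses no knowledge of $P$, $\lambda$, $\nu$ or $S$.

*Note on the baseline method.* The standard approach estimates $f$ by binning or regression, and its level depends on the estimation error. Algorithm 1 never estimates $f$. Since the balance is nonnegative at every level, the bets taken together are at best fair under every $f$ at once.

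### B. Theoretical Guarantees

**Theorem 1 (Validity).** Under $H_0$, for every strategy and every $\alpha\in(0,1)$,
$$\mathbb P\Big(\sup_N W_N\ge1/\alpha\Big)\le\alpha ,$$
and the same holds for $\overline W$. Both bounds remain true if the path law of each trajectory depends on the earlier records, provided $f$ stays fixed.

*Proof.* See Appendix B. ∎

In particular, $\min(1,1/\overline W_N)$ is a valid p-value. Our main result is that its exponent is optimal.

**Theorem 2 (Exact Rate of Evidence).** Let $Q=(P,\lambda)$ satisfy (NR).

1. Almost surely, $\frac1N\log\overline W_N\to I(Q)$. The bound $\liminf_N\frac1N\log\overline W_N\ge I(Q)$ holds without (NR).
2. Every sequence of valid p-values satisfies $\limsup_N\frac1N\log(1/p_N)\le I(Q)$ almost surely.
3. If $I(Q)=0$, every level-$\alpha$ test satisfies $\mathbb E_Q\psi\le\alpha$, whatever the sample size.

Parts 2 and 3 hold even if validity is required only for null systems $(P',f(Z))$ with $f\in C_c^\infty$ and $dP'/dP$ bounded away from $0$ and $\infty$.

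*Proof.* See Appendix B. ∎

Thus an alternative satisfying (NR) is either detected by $\overline W$ at the optimal exponential rate, or invisible to every valid test.

When $Z$ has a local time, every alternative is of the first kind. In that case the proof of part 2 needs validity only at the single null system $(P,\bar\lambda(Z))$. Knowing the dynamics and this baseline hazard would therefore not improve the exponent.

The next result gives a finite-sample guarantee for an explicit strategy. Let $F_0,F_1$ be disjoint measurable sets of histories, such as light and heavy traffic within a range of visibility.

**Theorem 3 (Sample Complexity).** Suppose that $\mu_{\bar T}[\mathbf 1_{F_j}]$ a.s. has a density $L_j$ with respect to a σ-finite measure $m$, for $j=0,1$. Suppose there are a Borel $f\ge0$, numbers $\epsilon,c\in(0,1]$, and $\kappa\ge1$ such that:

- (i) $\lambda=f(Z)$ on $F_0$, and $\lambda\ge(1+\epsilon)f(Z)$ on $F_1$;
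- (ii) $\mathbb EL_1(z)\ge c\,\mathbb EL_0(z)$ for $m$-a.e. $z$;
- (iii) $\mathbb E[L_j(z)^2]\le\kappa\,(\mathbb EL_j(z))^2$ for $m$-a.e. $z$ and $j=0,1$.

Let $p=\mathbb P(A=1,\,h_T\in F_0)>0$, and use the strategy $r=1-\frac{c\epsilon}8\mathbf 1_{F_0}+\frac\epsilon4\mathbf 1_{F_1}$. Then for $N\ge20\kappa/\epsilon$,
$$\mathbb P(W_N<1/\alpha)\le\alpha^{-1/144}\exp\!\big(-c\epsilon^2pN/9216\big).$$
In particular, both error probabilities are at most $\alpha$ once
$$N\ge\max\Big\{\frac{20\kappa}{\epsilon},\ \frac{10^4\log(1/\alpha)}{c\,\epsilon^2p}\Big\}.$$

Conversely, suppose $\lambda=(1+\epsilon\mathbf 1_{F_1})f(Z)$ and (ii) is an equality. Then any test with both errors at most $\alpha$ needs $N\ge2\log(1/(4\alpha))/(c\epsilon^2p)$, even if $P$ and $f$ are known.

*Proof.* See Appendix B. ∎

If $\Lambda_\tau\le1$, stopping at the event raises $\kappa$ by at most a factor $e^2$ over its value for the unstopped path. So for fixed dynamics and small $p$ the second term dominates, and the required expected event count $Np$ does not depend on rarity.

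**Remark 1.** Condition (NR) cannot be dropped from part 3 of Theorem 2. Let $Z$ be constant in time and uniform on $[0,1]$, and let $\lambda_t=\mathbf 1\{t>\tau/2\}$. No time is shared, so $I(Q)=0$. But under any null system, the density of $T$ on the event that $Z$ is constant on $[0,T]$ is
$$\mathbb E\big[f(Z_0)e^{-tf(Z_0)}\mathbf 1\{Z\text{ constant on }[0,t]\}\big],$$
which is nonincreasing in $t$. A sign test comparing such events in the two halves of the horizon detects $Q$.

**Remark 2.** A sampled or rounded confounder may satisfy only $f(Z_t)\le\lambda_t\le\Gamma f(Z_t)$, for a known $\Gamma\ge1$. Theorem 1 holds for this larger null if step 3 credits $D_i/\Gamma$ in place of $D_i$. This parallels Rosenbaum's sensitivity analysis [20].

## V. RESULTS

We now apply Theorem 2 to specific dynamics. The results are analytical, and their proofs are in Appendix C.

### A. Differential Equations and Diffusions

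**Corollary 1.** Let $dZ_t=a_t\,dt+\sigma_t\,dw_t$, where $w$ is a Brownian motion and $a,\sigma$ are continuous adapted processes. They may depend on $X$ and on the past.

1. Let $d=1$. Suppose that a.s. $\sigma_t\ne0$ for a.e. $t$, or that $\sigma\equiv0$ and a.s. $a_t\neq0$ for a.e. $t$. Then $\overline W_N$ grows exponentially under every alternative.
2. Let $d\ge2$. Suppose that $Z_t$ has a Lebesgue density for a.e. $t$ and that (NR) holds. Then every level-$\alpha$ test has power at most $\alpha$, whatever the hazard.

Both hypotheses of part 2 hold when the state is Markov with Lebesgue transition densities.

**Running Example:** The operator can adjust for visibility with no model of its effect. Adjusting jointly for visibility and road temperature, both diffusive, requires further assumptions however many days are recorded.

### B. The Role of Time-Invariance

**Corollary 2.** Suppose that the law of $Z_t$ has no atoms for a.e. $t$. Any test with level $\alpha$ for the larger null hypothesis $\lambda_t=f(t,Z_t)$ has power at most $\alpha$, whatever the hazard. The same holds for the still larger hypothesis of conditional local independence [10], under which $\lambda_t$ may depend on the past of $Z$.

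In [1], time-invariance serves to use data more efficiently. With a scalar diffusive confounder, it determines whether a useful test exists at all.

### C. Counting the Causes of an Event

Let the law of $Y$ be equivalent to that of $n$ independent fractional Brownian motions with Hurst index $H\in(0,1)$. For $H=1/2$, Girsanov's theorem shows that this includes $dY=a(Y)\,dt+dw$ with $Y_0=0$ and bounded measurable $a$.

Let $\lambda_t=\phi(Y_t)$. Let $J^*$ be the smallest set of coordinates of which $\phi$ is almost everywhere a function. Write $H_0^J$ for the null hypothesis with $Z=Y^J$, the coordinates in $J$. Put $k^*=\lceil1/H\rceil$ and assume $n\ge k^*$.

Run the universal test of $H_0^J$ at level $\alpha$ for every $J$ with $|J|<k^*$. Let $\hat k_N$ be the smallest size of a set not yet rejected, or $k^*$ if all have been rejected.

**Corollary 3.** With probability at least $1-\alpha$, all of the following hold:

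- $\hat k_N\le|J^*|$ for all $N$;
- $\hat k_N=\min(|J^*|,k^*)$ for all large $N$;
- if $|J^*|<k^*$, then $J^*$ is eventually the unique smallest unrejected set.

No level-$(1-\alpha)$ lower confidence bound for the number of causes that is valid under all dynamics exceeds $k^*$ with probability greater than $\alpha$.

For these diffusions, data alone can show that an event has at least two causes, but never that it has at least three. Rougher dynamics allow more.

## VI. CONCLUSION AND FUTURE WORK

For systems satisfying (NR), we have answered **Q** exactly. The evidence available without assumptions is the divergence $I(Q)$ accumulated at shared times, and one test collects all of it.

The exact results use a continuous record of the confounder. The universal mixture establishes attainability and is not tuned for practice, where one would use a simple strategy like that of Theorem 3. Two questions remain open: the optimal exponent when (NR) fails, and how the boundary moves if the null hypothesis also requires time-homogeneous Markov dynamics.

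## APPENDIX

### A. Preliminaries

Conditioning on the path shows that, for any $\varphi\ge0$,
$$\mathbb E\varphi(A,h_{\bar T})=\mathbb E_P\Big[\int_0^\tau\varphi(1,h_t)\lambda_te^{-\Lambda_t}dt+\varphi(0,h_\tau)e^{-\Lambda_\tau}\Big].$$
So a record has density $\lambda_{\bar T}^Ae^{-\Lambda_{\bar T}}$ with respect to a measure depending only on $P$. For predictable $u\ge0$ it follows that
$$\mathbb E[Au_{\bar T}]=\mathbb E\int_0^{\bar T}u_t\lambda_t\,dt .\tag{1}$$
If $u$ is also bounded, the density for the system $(P,u\lambda)$ integrates to one, which reads
$$\mathbb E\Big[u_{\bar T}^A\exp\Big(\int_0^{\bar T}(1-u_t)\lambda_t\,dt\Big)\Big]=1.\tag{2}$$
Also, $\Lambda_{\bar T}$ is stochastically dominated by a unit exponential variable.

Two standard facts handle measurability. First, for finite measures, $\|\pi\wedge\pi'\|=\inf_C[\pi(C)+\pi'(C^c)]$, where $C$ ranges over a countable generating algebra.

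Second, let $\pi$ be a random finite measure and $m$ a fixed finite one. Consider $\limsup_k\pi(C_k(z))/m(C_k(z))$ along the dyadic cubes containing $z$. This is a density of the absolutely continuous part of $\pi$, and the set where it is infinite is $m$-null and carries the singular part [21, §4.3]. Hence densities and singular sets can be chosen jointly measurable. A σ-finite $m$ is handled through an equivalent finite measure.

**Proof of Proposition 1.**

*Part 1.* The process $a_t=\lim_k\|\mu_t\wedge k\nu\|$ is predictable. It is the mass of the absolutely continuous part of $\mu_t$, so $a_t=\int_0^t\mathbf 1\{Z_s\notin\Sigma\}\,ds$. By Lebesgue's differentiation theorem, $\mathbf 1\{\partial a_t=1\}$ is a version of $S_t$.

*Part 2.* Write $\nu=\varphi m$. Since $\mathbb E\mu_\tau(\varphi=0)=0$, the measure $\mu_\tau$ is a.s. carried by $\{\varphi>0\}$. There $m$ and $\nu$ are equivalent, so the two Lebesgue decompositions agree. If $\mu_\tau\ll m$ a.s., then $\nu\ll m$, and hence $S=1$ a.e. For the converse, take $m=\nu$.

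*Part 3.* The first two cases are immediate. In the third, call the fixed measure $m$. Then $\nu\ll m$. By part 2, $\mu_s[1-S]$ is carried by an $m$-null set $\Sigma_s$ determined by $(Z_u)_{u\le s}$. For $t>s$ we have $\mathbb P(Z_t\in\Sigma_s)=0$. By Fubini's theorem, $(\mu_\tau-\mu_s)(\Sigma_s)=0$ a.s.

*Part 4.* As $b_1$ and $b_2$ have equal mass, $I(Q)=0$ if and only if $b_1=b_2$. This holds if and only if $\lambda$ is $S\xi$-a.e. a function of $Z$. Since $e^{-\Lambda_t}>0$, the measures $\xi$ and $dt\otimes P$ have the same null sets of histories. ∎

### B. Methods

**Lemma 1.** In Algorithm 1, record $i$ satisfies $\mu_{\bar T}[g]=R_i\wedge B_{i-1}$. Consequently, with $i$ indexing the records,
$$\sum_{i\le N}\mu^i_{\bar T_i}[1-\tilde r^i]=B_N\ge0.\tag{3}$$

*Proof.* Put $u=(r-1)_+$ and $G_t=\mu_t[u]\wedge B_{i-1}$. For $s<t$,
$$0\le G_t-G_s\le\mu_t[u]-\mu_s[u].$$
So for each Borel set $C$, the map $t\mapsto G_t(C)$ is Lipschitz, and its derivative satisfies $0\le g^C_t\le u_t\mathbf 1\{Z_t\in C\}$ a.e.

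Taking $C=\mathbb R^d$ shows that $g=g^{\mathbb R^d}$ a.e. Since $g^C+g^{C^c}=g$ a.e., we get $g^C=g\mathbf 1\{Z\in C\}$ a.e. Integrating proves the first claim.

Finally, $1-\tilde r=(1-r)_+-g$. So the $i$th summand in (3) is $D_i-R_i\wedge B_{i-1}=B_i-B_{i-1}$. ∎

**Proof of Theorem 1.** Given the earlier records, $\tilde r^i$ is a bounded predictable process. By (2),
$$M_N=W_N\exp\Big(\sum_{i\le N}\int_0^{\bar T_i}(1-\tilde r^i_t)\lambda^i_t\,dt\Big)$$
is a nonnegative martingale with $M_0=1$. This remains true when the path laws depend on earlier records.

Under $H_0$, (3) shows that the exponent equals $\int f\,dB_N\ge0$. Hence $W_N\le M_N$, and Ville's maximal inequality gives the claim. Likewise, $\overline W_N$ is dominated by the martingale $\sum_k2^{-k}M_N^{(k)}$.

In the setting of Remark 2, the exponent is at least
$$\sum_i\int f\,d\big(D_i-\Gamma(R_i\wedge B_{i-1})\big)=\Gamma\int f\,dB_N\ge0,$$
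so the same argument applies. ∎

**Proof of Theorem 2.** We prove the lower bound in part 1, then part 3, then part 2. The upper bound in part 1 is part 2 applied to $p_N=\min(1,1/\overline W_N)$.

***Lower bound in part 1.***

*Step 1: refused requests.* For any strategy, let
$$U_N=\sum_{i\le N}(R_i-B_{i-1})_+=\sum_{i\le N}\mu^i_{\bar T_i}[r^i-\tilde r^i],$$
where the equality is Lemma 1. Then $B_N=U_N+\sum_{i\le N}(D_i-R_i)$, and $U_N=\max(U_{N-1},\,U_{N-1}+R_N-B_{N-1})$. By induction,
$$U_N=\max_{1\le k\le N}\Big(\sum_{i\le k}R_i-\sum_{i<k}D_i\Big).\tag{4}$$

*Step 2: a balanced strategy.* Let $\rho=\lambda/\bar\lambda(Z)$ at shared times with $\bar\lambda(Z)>0$, and $\rho=1$ at all other times. By the definition of $\bar\lambda$, we have $\int(\rho-1)\mathbf 1\{Z\in C\}\,d\xi=0$ for all Borel $C$. For an integer $K\ge2$, put
$$r^*=\tfrac1K+\big(1-\tfrac1K\big)\min(\rho,K)\in[1/K,K].$$
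Since $r^*=1$ at private times,
$$\int\lambda\log r^*\,d\xi\ \ge\ \log\big(1-\tfrac1K\big)+\int\log\min(\rho,K)\,db_1 .\tag{5}$$
The negative part of $\log\rho$ is $b_1$-integrable, because $\rho\log\rho\ge-1/e$. By monotone convergence, the right side of (5) tends to $I(Q)$ as $K\to\infty$.

The requests and deposits of $r^*$ arise only at shared times, so they have densities $q_i$ and $v_i$ with respect to $\nu$. From $r^*-1\le(1-1/K)(\rho-1)$ we get $\mathbb Eq_1(z)\le\mathbb Ev_1(z)<\infty$ for $\nu$-a.e. $z$.

For each such $z$, (4) and the strong law show that the density of $U_N^*/N$ at $z$ tends to zero a.s. By Fubini's theorem, a.s. this convergence holds $\nu$-a.e. The density is dominated by $N^{-1}\sum_{i\le N}q_i$. Almost surely, this average converges $\nu$-a.e. to $\mathbb Eq_1$, and its integral converges to $\int\mathbb Eq_1\,d\nu$. Generalized dominated convergence gives $\|U^*_N\|/N\to0$ a.s.

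*Step 3: nearby strategies.* Let $r$ be a listed strategy with values in $[1/K,K]$. We have
$$|(r-1)_+-(r^*-1)_+|+|(1-r)_+-(1-r^*)_+|=|r-r^*| .$$
So (4) gives $\|U_N\|\le\|U_N^*\|+\sum_{i\le N}\int_0^{\bar T_i}|r-r^*|\,dt$. Therefore, a.s.,
$$\limsup_N\|U_N\|/N\le\int|r-r^*|\,d\xi .$$

Whenever $\tilde r\ne r$ we have $1\le\tilde r<r$. Hence $\log\tilde r\ge\log r-(r-\tilde r)$ at all times. By (1), the variables
$$A_i(r^i-\tilde r^i)_{\bar T_i}-\int_0^{\bar T_i}(r^i-\tilde r^i)\lambda^i\,dt$$
are martingale differences. They are bounded by $K(1+\Lambda^i_{\bar T_i})$, so their second moments are bounded and their averages tend to zero a.s.

For any $L>0$, we have $(r-\tilde r)\lambda\le L(r-\tilde r)+K\lambda\mathbf 1\{\lambda>L\}$. The universal wealth is at least a fixed positive multiple of the wealth of $r$. Combining these facts with the strong law gives, a.s.,
$$\liminf_N\tfrac1N\log\overline W_N\ge\int\lambda\log r\,d\xi-L\int|r-r^*|\,d\xi-K\int\lambda\mathbf 1\{\lambda>L\}\,d\xi .$$
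Choose listed strategies with values in $[1/K,K]$ that converge to $r^*$ $\xi$-a.e. Both $\xi$ and $\lambda\xi$ are finite, so bounded convergence applies. Then let $L\to\infty$, and finally let $K\to\infty$ in (5).

***Part 3.*** By Proposition 1, $\lambda=f_0(Z)$ at shared times for some Borel $f_0\ge0$. Fix $\gamma\in(0,1)$ and an integer $M$. Let $\mathcal F$ be a countable family of nonnegative $C_c^\infty$ functions that is dense among all such functions in the uniform norm. For $f\in\mathcal F$, define the set of paths
$$E_f=\Big\{\int_0^\tau|f(Z_t)-\lambda_t|\,dt<\gamma\Big\}.$$

*Step 1: almost surely, $M$ independent paths $\omega_1,\dots,\omega_M$ from $P$ lie in a common $E_f$.*

Split $[0,\tau]$ at finitely many rational points into intervals $J_l$. Let $\pi_{j,l}$ be the occupation measure of $\omega_j$ over its private times in $J_l$. Almost surely, for every such partition, $\nu$ and the $\pi_{j,l}$ are pairwise singular:

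- $\pi_{j,l}\perp\nu$ by Definition 2.
- $\pi_{j,l}\perp\pi_{j,l'}$ for $l\neq l'$ by (NR).
- $\pi_{j,l}\perp\pi_{j',l'}$ for $j\ne j'$, because independence gives $\mathbb E\,\mu_\tau^{j'}(\Sigma^j)=\mathbb E\,\nu(\Sigma^j)=0$.

Hence the $\pi_{j,l}$ are carried by disjoint $\nu$-null Borel sets $C_{j,l}$. Define $\tilde f$ on $C_{j,l}$ as the average of $\lambda(\omega_j)$ over $J_l$, and put $\tilde f=f_0$ elsewhere.

Along $\omega_j$, the value $\tilde f(Z_t)$ equals $\lambda_t$ at a.e. shared time, and equals the interval average at a.e. private time. Interval averages converge in $L^1[0,\tau]$ as the mesh shrinks. So for a fine enough partition, $\int_0^\tau|\tilde f(Z_t)-\lambda_t|\,dt<\gamma/2$ along all $M$ paths. Finally, approximate $\tilde f$ within $\gamma/2$ in $L^1(\sum_j\mu^j_\tau)$ by a member of $\mathcal F$.

*Step 2: a random null system.* By Step 1, there is a finite $\mathcal F_0\subset\mathcal F$ such that, with probability at least $1-\gamma$, all $M$ paths lie in $E_f$ for some $f\in\mathcal F_0$. Call this event good.

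The sets $E_f$ with $f\in\mathcal F_0$ generate a finite partition of path space. Let $\Pi_j$ be the cell containing $\omega_j$, which a.s. has positive probability. Define
$$P'=\gamma P+\frac{1-\gamma}M\sum_{j=1}^MP(\,\cdot\mid\Pi_j).$$
Then $dP'/dP$ is bounded away from $0$ and $\infty$. On the good event, $P'(E_f)\ge1-\gamma$ for some $f\in\mathcal F_0$.

Couple the systems $(P',f(Z))$ and $(P',\lambda)$ by using the same path and the same unit Poisson process on $[0,\tau]\times[0,\infty)$. In each system, the event occurs at the first Poisson point below the graph of the hazard. The two records then differ with probability at most $2\gamma$. Since $(P',f(Z))$ is a null system, on the good event
$$\mathbb E_{(P',\lambda)}\psi\le\alpha+2N\gamma .$$

*Step 3: averaging.* Draw $N$ paths from $P'$ by first selecting a mixture component for each. With probability at least $1-N^2/M$, no index $j$ is selected twice. Given such a selection, and averaging over $\omega_1,\dots,\omega_M$, the $N$ paths are independent with law $P$. Therefore
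$$\mathbb E_Q\psi\le\alpha+2N\gamma+\gamma+N^2/M .$$
Let $\gamma\to0$ and $M\to\infty$.

***Part 2.*** Assume $I=I(Q)<\infty$. Put $\lambda^\circ=S\bar\lambda(Z)+(1-S)\lambda$ and $Q^\circ=(P,\lambda^\circ)$. This is a system, because
$$\mathbb E\Big[e^{-\Lambda_\tau}\int_0^\tau S_t\bar\lambda(Z_t)\,dt\Big]\le\|b_2\|\le1 .$$
Shared times and (NR) depend only on $P$, so $Q^\circ$ satisfies (NR) and $I(Q^\circ)=0$. By part 3, $\mathbb P_{Q^\circ}(p_N\le u)\le u$ for all $u$.

Since $b_1\ll b_2$, the law of a record under $Q$ is absolutely continuous with respect to its law under $Q^\circ$. The log-likelihood ratio is
$$\ell=A\log(\lambda_{\bar T}/\lambda^\circ_{\bar T})-\int_0^{\bar T}(\lambda_t-\lambda_t^\circ)\,dt .$$
By (1), $\mathbb E_Q\ell=I-\|b_1\|+\|b_2\|=I$. A change of measure gives, for any $\gamma>0$,
$$\mathbb P_Q\Big(p_N\le e^{-N(I+2\gamma)},\ \sum_{i\le N}\ell_i\le N(I+\gamma)\Big)\le e^{-N\gamma}.$$
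The Borel–Cantelli lemma and the strong law complete the proof. ∎

**Proof of Theorem 3.** Put $\eta=c\epsilon/8$ and $\theta=\epsilon/4$. Deposits and requests have $m$-densities $v_i=\eta L_0^i$ and $q_i=\theta L_1^i$. Write $\bar v=\mathbb Ev_1$. By (ii), $\mathbb Eq_1\ge2\bar v$. By (1) and (i), $\int f\bar v\,dm=\eta p$.

*Step 1: little credit is left unspent.* Let $q_i'=2\bar v\,q_i/\mathbb Eq_1\le q_i$, with $0/0=0$. Define $\beta_0=0$ and $\beta_i=(\beta_{i-1}-q_i')_++v_i$. By monotonicity, $\beta_N$ dominates the density of $B_N$. Unrolling the recursion gives
$$\beta_N=\max_{1\le k\le N}\Big(v_k+\sum_{k<j\le N}(v_j-q_j')\Big),\tag{6}$$
so $\beta_N(z)$ is stochastically increasing in $N$. Moreover,
$$\beta_{N+1}^2\le(\beta_N-q'_{N+1})^2+2\beta_Nv_{N+1}+v_{N+1}^2 .$$
Taking expectations and using (iii),
$$0\le\mathbb E\beta_{N+1}^2-\mathbb E\beta_N^2\le-2\bar v\,\mathbb E\beta_N+5\kappa\bar v^2 .$$
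Thus $\mathbb E\beta_N\le\frac52\kappa\bar v$. This also holds where $\bar v=0$, since $\beta_N=0$ a.s. there.

*Step 2: the drift.* Let $\Psi=\sum_{i\le N}\int_0^{\bar T_i}(1-1/\tilde r^i)\lambda^i\,dt$. By (2), $\mathbb E[W_N^{-1}e^\Psi]=1$.

The integrand equals $-\eta f(Z)/(1-\eta)$ on $F_0$, is at least $(1+\epsilon)gf(Z)/(1+\theta)$ on $F_1$, and vanishes elsewhere. By Lemma 1, the grants total $\sum_iD_i-B_N$. Also, $(1+\epsilon)/(1+\theta)\ge1+0.6\epsilon$ and $1/(1-\eta)\le1+\epsilon/7$. Hence
$$\Psi\ge\Phi:=0.45\,\epsilon\sum_{i\le N}\int fv_i\,dm-1.6\int f\beta_N\,dm .$$
By Step 1 and $N\ge20\kappa/\epsilon$,
$$\mathbb E\Phi\ge\eta p\,(0.45\,\epsilon N-4\kappa)\ge\epsilon\eta pN/4 .$$

*Step 3: concentration.* Let $\zeta_i=\int f(v_i+q_i')\,dm$, so that $\mathbb E\zeta_i=3\eta p$. By (i), $\zeta_i$ has the form $\int_0^{\bar T}u_t\lambda_t\,dt$ with $u$ predictable and $0\le u\le\theta$.

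Expand $\zeta_i^k$ as $k!$ times an integral over ordered times $t_1<\dots<t_k\le\bar T$, and condition on the path. Applying $\int_s^\tau u_t\lambda_te^{-\Lambda_t}dt\le\theta e^{-\Lambda_s}$ repeatedly gives
$$\mathbb E\zeta_i^k\le k!\,\theta^{k-1}\cdot3\eta p .$$

Let $\Phi^{(i)}$ be $\Phi$ with $(v_i,q_i')$ set to zero. It does not depend on record $i$, and (6) shows that $|\Phi-\Phi^{(i)}|\le3\zeta_i$. Write $\mathbb E_i$ for expectation given the first $i$ records. The $i$th increment of the Doob martingale of $\Phi$ is $\Delta_i-\mathbb E_{i-1}\Delta_i$, where $\Delta_i=\mathbb E_i[\Phi-\Phi^{(i)}]$ satisfies $|\Delta_i|\le3\zeta_i$. For $s=1/72$,
$$\log\mathbb E_{i-1}e^{-s(\Delta_i-\mathbb E_{i-1}\Delta_i)}\le\mathbb E_{i-1}\big[e^{-s\Delta_i}-1+s\Delta_i\big]\le3\eta p\sum_{k\ge2}(3s)^k\theta^{k-1}\le9s^2\epsilon\eta p .$$
Therefore $\mathbb Ee^{-s\Phi}\le\exp(-\epsilon\eta pN/576)$. By the Cauchy–Schwarz and Jensen inequalities,
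$$\mathbb EW_N^{-s/2}\le\big(\mathbb E[(W_N^{-1}e^\Psi)^s]\big)^{1/2}\big(\mathbb Ee^{-s\Phi}\big)^{1/2}\le\exp(-c\epsilon^2pN/9216).$$
Markov's inequality gives the stated bound. Theorem 1 controls the type I error.

*Step 4: the converse.* By (1), the divergence of a record under $Q$ from a record under the null system $(P,f(Z))$ is
$$\big[(1+\epsilon)\log(1+\epsilon)-\epsilon\big]\int f\,\mathbb EL_1\,dm\le c\epsilon^2p/2 .$$
The Bretagnolle–Huber inequality [22, Ch. 2] states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\alpha\ge\frac12e^{-Nc\epsilon^2p/2}$. ∎

### C. Results

**Proof of Corollary 1.**

*Part 1.* It suffices to show that $Z$ has a local time. By the occupation times formula [23, Ch. VI], a.s. $\mu_\tau[|\sigma|^2]$ has a Lebesgue density. If $\sigma_t\ne0$ for a.e. $t$, then so does $\mu_\tau$.

If $\sigma\equiv0$, then $\{t:a_t\neq0\}$ is a countable union of intervals of full measure. On each of them $Z$ is a $C^1$ diffeomorphism, so again $\mu_\tau$ has a density.

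*Part 2.* Here $\nu$ is absolutely continuous. By Proposition 1 and Theorem 2, it suffices to show that $\mu_\tau$ is a.s. singular to Lebesgue measure, since then $S=0$ a.e. and $I(Q)=0$. Projecting onto two coordinates, we may take $d=2$.

Fix $t<\tau$. The process $w^k_u=k(w_{t+u/k^2}-w_t)$ is a Brownian motion independent of $\sigma_t$. By continuity of $a$ and $\sigma$, for each $L>0$,
$$\sup_{u\le L}\big|k(Z_{t+u/k^2}-Z_t)-\sigma_tw^k_u\big|\to0\quad\text{in probability as }k\to\infty.$$
So, with probability tending to one,
$$k^2\mu_\tau\big(\{z:|z-Z_t|\le1/k\}\big)\ge\int_0^L\mathbf 1\{|\sigma_tw_u^k|\le1/2\}\,du .$$
The law of the right side does not depend on $k$. It diverges as $L\to\infty$, because a planar Brownian motion, degenerate or not, spends infinite time in every disc around its starting point.

The left side therefore tends to infinity in probability, so its upper limit is a.s. infinite. By Fubini's theorem, $\mu_\tau$ is a.s. carried by the set where its upper Lebesgue density is infinite. That set is Lebesgue-null. ∎

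**Proof of Corollary 2.** Take $(t,Z_t)$ as the confounder, so that (NR) holds. The occupation measure of a path $z(\cdot)$ is carried by its graph, whose $\nu$-measure is $\int_0^\tau P(Z_t=z(t))\,dt=0$. Hence $S=0$ a.e., and part 3 of Theorem 2 applies. Enlarging the null hypothesis only reduces the set of valid tests. ∎

**Proof of Corollary 3.** For $t>0$, the law of $Y_t$ is equivalent to Lebesgue measure. So $H_0^J$ holds if and only if $J\supseteq J^*$. For $J=\emptyset$ the confounder is constant and has a local time.

For $d=|J|\ge1$, Proposition 1 lets us define shared times through Lebesgue measure. The properties checked below are almost sure properties of paths, so we may assume that $Z=Y^J$ is a fractional Brownian motion.

If $Hd<1$, Berman's Fourier argument (see [13]) applies:
$$\mathbb E\int|\widehat{\mu_\tau}(x)|^2dx=(2\pi)^{d/2}\iint_{[0,\tau]^2}|t-s|^{-Hd}\,ds\,dt<\infty .$$
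So $Z$ has a local time.

If $Hd>1$, the range of $Z$ is Lebesgue-null, because the paths are Hölder continuous of every order below $H$. If $Hd=1$, each nonzero point is hit with probability zero, by a theorem of Talagrand (see [24]). The range is then null by Fubini's theorem. In both cases $S=0$ a.e. Moreover, (NR) holds, since $Z_t$ given $(Z_u)_{u\le s}$ is a nondegenerate Gaussian vector for $s<t$.

By Theorem 2, every $J\not\supseteq J^*$ with $|J|<k^*$ is a.s. eventually rejected. By Theorem 1, if $J^*$ is tested, it is never rejected with probability at least $1-\alpha$. This proves the three listed statements.

Finally, let $\hat k$ be any valid lower confidence bound, and fix $J$ with $|J|=k^*$. Then $\mathbf 1\{\hat k>k^*\}$ is a level-$\alpha$ test of $H_0^J$. Since $Hk^*\ge1$, part 3 of Theorem 2 bounds its power by $\alpha$. ∎
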